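\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\def\pr{\mathit{Pr}}
\def\U{\mathbf{U}}
\def\uu{\mathbf{u}}
\def\e{\mathbf{e}}
\def\AC{\mathcal{AC}}
\def\Ex{\mathbb{E}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}
\DeclareMathOperator{\vars}{vars}

\begin{document}
\title{Multi-Score Reverse-MAP in Linear Time\\ using Tractable Arithmetic Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Unit selection searches for an object whose causal behavior is best according to an objective built from several conditional probabilities, which we call scores. Huang and Darwiche showed that a single score can be maximized in linear time on a marginally deterministic arithmetic circuit. Their method first merges the objective into one score, which can make the circuit exponentially larger. We extend their theorem to any fixed number $k$ of additional scores, combined by an arbitrary Lipschitz function. Our algorithm is deterministic, needs no further circuit property, and remains linear in the circuit size, with no factor that depends on the depth or the number of variables. Its error is $\eps$ times the Lipschitz constant, so the original theorem is the case where this constant is zero. As consequences, we approximate the whole set of attainable score vectors in linear time, and we approximate Reverse-MAP on mixtures that have no small marginally deterministic circuit. We also show that exact optimization is NP-hard for two scores, and that our overhead $(2k/\eps)^{O(k)}$ has an exponent of optimal order under the Exponential Time Hypothesis.
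\end{abstract}

\section{Introduction}

A structural causal model (SCM) assigns probabilities to what is observed, to what would follow an intervention, and to what would have happened under different actions (Pearl 2000). Decisions usually depend on several of these probabilities at once. A physician, for example, weighs the chance that a drug would save a patient against the chance that it would harm them.

The \emph{unit selection problem} of Li and Pearl (2019) formalizes such decisions. A unit is an instantiation $\uu$ of designated variables $\U$, and one seeks the unit that maximizes a combination of causal probabilities. Huang and Darwiche (2023) reduced linear combinations to \emph{Reverse-MAP} (R-MAP), the maximization of a single \emph{score} $\pr(\e_1\mid\uu,\e_2)$, on a larger model. They later proved that R-MAP takes linear time on any arithmetic circuit (AC) that is decomposable, smooth and $\U$-deterministic (Huang and Darwiche 2024, Theorem~2). Wang et al.\ (2024) derived the same bound from a general calculus of circuit operations. That calculus also handles products and powers of scores, but its rules do not cover the maximization of a sum or difference of scores. Recent work treats models with unknown parameters (Huang and Darwiche 2026).

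The restriction to one score matters. We will see that the average of two scores of a linear-size circuit can require a $\U$-deterministic circuit of exponential size. The established alternative is to propagate rounded sets of vectors. This is done in approximation schemes for multi-objective optimization (Papadimitriou and Yannakakis 2000; Mittal and Schulz 2013) and for MAP (de Campos 2011). Every rounding step adds error, so $n$ unit variables call for a resolution of about $\eps/n$, and $k$ scores cost a factor $n^{\Theta(k)}$. For paths with one cost and one budget, the dependence on $n$ was reduced by Ashvinkumar, Bernstein and Karczmarz (2025), and near-linear time was reached by Ashvinkumar (2026). A solution in a circuit, however, is a tree that can branch $n-1$ times, and a causal objective need not be monotone in its scores.

We remove the dependence on $n$ for all $\U$-deterministic circuits. Theorem~\ref{thm:main} maximizes
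\[
\ln s_0(\uu)+F\bigl(s_1(\uu),\dots,s_k(\uu)\bigr)
\]
for scores $s_0,\dots,s_k$ and any $\Lambda$-Lipschitz function $F$, with error $\Lambda\eps$, in $|\AC|\cdot(2k/\eps)^{O(k)}$ operations. Taking $F=0$ gives the exact theorem of Huang and Darwiche. The scores may also come from different parametrizations of the circuit, which lets us approximate R-MAP itself beyond $\U$-determinism.

We first define the multi-score problem and recall the circuit properties it relies on. We then develop a linear-time algorithm for optimizing sums of vectors over a circuit, and derive the main theorem from it. Lower bounds and concluding remarks come last.

\section{Unit Selection by Reduction to Multi-Score Reverse-MAP}

The causal objective functions of Huang and Darwiche (2023) have the form
\begin{equation}\label{eq:objective}
L(\uu)=\sum_{i=1}^k w_i\,\pr(\mathbf y^i_{\mathbf x^i},\mathbf w^i_{\mathbf v^i}\mid \e^i,\uu).
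\end{equation}
The benefit function of Li and Pearl is an example with $k=4$ and weights of both signs. Each component is a score on a \emph{triplet model}, which consists of three copies of the SCM with common exogenous variables. The known reduction joins $k$ triplet models through a mixture variable, and compiles the resulting \emph{objective model}.

We keep the components separate instead. If they share their treatment variables, as in the benefit function, they are all scores of one triplet model. Otherwise, this can be arranged by giving each treatment variable a root switch that specifies its intervention, if any, and adding the switches to the conditioning evidence. Only that one model then has to be compiled.

\paragraph{Multi-Score R-MAP} For $i=0,\dots,k$, let
\[
s_i(\uu)=\pr_i(\e^i_1\mid\uu,\e^i_2),
\]
where $\U\neq\emptyset$ and the instantiations $\uu,\e^i_1,\e^i_2$ mention disjoint variables. A unit is \emph{admissible} if all its scores are defined and $s_0(\uu)>0$. We assume that one exists. We call $s_0$ \emph{trivial} if $\e^0_1$ and $\e^0_2$ are empty and $\pr_0=\pr_1$, so that $s_0=1$. Write $a\vee p$ for $\max\{a,p\}$.

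\begin{definition}\label{def:problem}
Let $k\ge1$, $0<p\le 1/e$ and $\Lambda\ge0$. Let $F:[p,1]^k\to\mathbb R$ satisfy
\begin{equation}\label{eq:lip}
|F(a)-F(b)|\le\Lambda\max_i|\ln a_i-\ln b_i|.
\end{equation}
\underline{Multi-score R-MAP} asks for an admissible unit that maximizes
\[
J(\uu)=\ln s_0(\uu)+F\bigl(s_1(\uu)\vee p,\dots,s_k(\uu)\vee p\bigr).
\]
\end{definition}

Every function that is $\Lambda$-Lipschitz in the maximum norm satisfies~\eqref{eq:lip}, and the floor $p$ changes its value by at most $\Lambda p$. Condition~\eqref{eq:lip} also admits logarithms of sums and ratios, which will give relative guarantees. There is no floor on $s_0$.

\section{Basics of Arithmetic Circuits}

An AC is a rooted DAG of $+$-nodes and $*$-nodes whose leaves are nonnegative parameters or indicators of variable values. Its size $|\AC|$ is its number of edges. Write $\vars(v)$ for the variables with an indicator at or below node $v$. The AC is \emph{decomposable} if the children of each $*$-node have disjoint variables, and \emph{smooth} if the children of each $+$-node have the same variables. To evaluate it at a partial instantiation, set the indicators that contradict the instantiation to $0$ and all others to $1$. If a decomposable and smooth AC computes a distribution, this evaluation gives the marginal probability (Darwiche 2003; Choi and Darwiche 2017).

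\begin{definition}
An AC is \underline{$\U$-deterministic} if, at every input $\uu$, each $+$-node $v$ with $\vars(v)\cap\U\ne\emptyset$ has at most one nonzero child. Several parametrizations of an AC are \underline{jointly $\U$-deterministic} if the AC is $\U$-deterministic under their entrywise sum.
\end{definition}

The second notion reduces to the first when the parametrizations are equal. It holds for arbitrary parametrizations of the constrained decision-ACs used by Huang and Darwiche (2024), where the indicators alone enforce determinism.

Like those authors, we measure time by arithmetic operations and comparisons. We also take $O(k|\AC|)$ logarithms when preparing the input.

\begin{definition}
A \underline{selection circuit} is a rooted DAG of leaves, choice nodes and pair nodes. A pair node has two children, and no node is reachable from both. A \underline{selection} at node $v$ is a tree that starts at $v$ and keeps one child of every choice node and both children of every pair node it reaches.
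\end{definition}

Selections are the complete subcircuits of Chan and Darwiche (2006). The next statement is the circuit division of Huang and Darwiche (2024), applied to all scores together.

\begin{proposition}\label{prop:division}
Let $\pr_0,\dots,\pr_k$ be computed by jointly $\U$-deterministic parametrizations of a decomposable and smooth $\AC$. In $O((k+1)|\AC|)$ operations one can build a selection circuit of size $O(|\AC|)$, with numbers $r_i(f)\in[0,1]$ and $r_0(f)>0$ at its leaves $f$, such that the following holds. There is a bijection $\uu\mapsto\alpha_\uu$ from admissible units to root selections, and
\[
s_i(\uu)=\prod_{f\in\alpha_\uu}r_i(f)\qquad(i=0,\dots,k).
\]
\end{proposition}

\begin{proof}
Keep the nodes that mention a variable of $\U$. By smoothness, a kept node with a child that is not kept must be a $*$-node. Replace each such child by a private leaf $f$, and let $f_i(\e)$ be the child's value at $\e$ under the $i$th parametrization. Put $f_i(\e)=1$ at indicators of $\U$. Turn the $+$-nodes into choice nodes and split the $*$-nodes into pair nodes. Decomposability makes this a selection circuit.

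Each root selection has one indicator for each variable of $\U$, so it specifies a unit. Expanding the circuit shows that $\pr_i(\uu,\e)$ is the sum of $\prod_{f\in\alpha}f_i(\e)$ over the root selections $\alpha$ that specify $\uu$. Under the summed parametrization and empty evidence, at most one of these selections has a positive product. Indeed, two of them would diverge at a $+$-node that has two nonzero children at input $\uu$. Lowering parameters or adding evidence can only lower leaf values. Hence only this selection $\alpha_\uu$ can contribute, for any $i$ and $\e$.

Delete each leaf with $f_0(\e^0_1\e^0_2)=0$ or with $f_i(\e^i_2)=0$ for some $i$. Going upward, delete pair nodes that lost a child and choice nodes that lost all children. The remaining root selections are exactly the $\alpha_\uu$ of admissible units. Set $r_i(f)=f_i(\e^i_1\e^i_2)/f_i(\e^i_2)$.
\end{proof}

\section{Solving Vector Optimization using Selection Circuits}

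Logarithms turn the products of Proposition~\ref{prop:division} into sums. So let each leaf of a selection circuit $C$ carry a \emph{cost} in $\mathbb R$ and a \emph{load} in $\mathbb R^k_{\ge0}$. Let $c(\alpha)$ and $x(\alpha)$ be their sums over the leaves of a selection $\alpha$. We write $|z|$ for the $1$-norm, $\|z\|$ for the Euclidean norm, $|\alpha|$ for $|x(\alpha)|$, $t_+$ for $t\vee0$, and $\one$ for the all-ones vector. The \emph{loss}
\[
\ell(z)=\min\{1,\|z\|^2\}
\]
is $2$-Lipschitz and satisfies $\ell(z+z')\le2\ell(z)+2\ell(z')$.

\begin{proposition}\label{prop:core}
Let $1/\eta\ge12$ be an integer. In $|C|\cdot(k/\eta)^{O(k)}$ operations one can deterministically compute a list of $(k/\eta)^{O(k)}$ root selections with the following property. For every root selection $\alpha$ with $|\alpha|\le1$, the list contains some $\beta$ with
\[
c(\beta)+\tfrac14\,\ell\bigl(x(\beta)-x(\alpha)\bigr)\le c(\alpha)+15\eta .
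\]
\end{proposition}

Throughout the proof, $\tau=\eta^3/2$ and $h=\eta^4/k$, and the \emph{grid} is $h\mathbb Z^k$. For $z\ge0$, let $\rho(z)$ round each coordinate independently to an adjacent multiple of $h$, with $\Ex\rho(z)=z$. Coordinate $i$ has variance at most $hz_i$, so
\begin{equation}\label{eq:round}
\Ex\|\rho(z)-r\|^2\le\|z-r\|^2+h|z|\qquad\text{for all }r\in\mathbb R^k .
\end{equation}
The error of many roundings is therefore governed by their total load, however many there are. This idea is known from the Markov chain approximation of control problems (Kushner and Dupuis 2001) and from stochastic dynamic programs (Fu, Li and Xu 2018). It also underlies the counter of Morris (1978), which remains accurate when its input depends on its earlier coin flips (Ajtai et al.\ 2022).

The difficulty specific to circuits lies in pair nodes. Combining two approximate summaries loses a fixed amount, and a selection can contain very many pair nodes. We separate small loads from large ones, as Ibarra and Kim (1975) did for knapsack. Call $\alpha$ \emph{light} if $|\alpha|\le\tau$. A selection of load at most $1$ has fewer than $1/\tau$ pair nodes at which neither side is light. Our main new step handles all the other pair nodes. It summarizes the light selections at a node with an error proportional to their load and independent of their shape.

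\paragraph{Menus} The summary at a node is a short list of selections, which we call its menu.

\begin{lemma}\label{lem:menu}
In $|C|\cdot(k/\eta)^{O(k)}$ operations one can compute, for every node $v$, a nonempty set $M_v$ of at most $3(10/\eta+1)^k$ selections at $v$ such that the following holds. For every light $\alpha$ at $v$ and every $r\in\mathbb R^k$, some $\beta\in M_v$ has
\[
c(\beta)+\Ex\,\ell\bigl(\rho(x(\beta))-r\bigr)\le c(\alpha)+\ell\bigl(x(\alpha)-r\bigr)+6\eta|\alpha| .
\]
\end{lemma}

\begin{proof}
Fix a direction $d\in(\eta\mathbb Z\cap[-5,5])^k$. Let $\gamma(\beta)=c(\beta)+\langle d,x(\beta)\rangle$ and
\begin{align*}
\phi_1(\beta)&=\gamma(\beta)+\tfrac2\eta|\beta|,\\
\phi_2(\beta)&=\gamma(\beta)+\eta|\beta|\quad\text{if }|\beta|\le\eta,\text{ and }\infty\text{ otherwise},\\
\phi_3(\beta)&=\gamma(\beta)+\tfrac2\eta(|\beta|-2\eta)_+ .
\end{align*}
Going bottom-up, keep at each node one minimizer of each $\phi_j$ among the node's \emph{candidates}. The only candidate at a leaf is the leaf. The candidates at a choice node are the selections kept at its children. The candidates at a pair node are the at most nine combinations of selections kept at its children. A selection is stored by its cost, its load and pointers to its parts. Let $M_v$ collect the selections kept at $v$ over all directions.

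Since $\phi_1$ is additive, its kept minimizer is optimal among all selections at the node. We claim that for every light $\alpha$ at $v$, some kept $\beta$ satisfies
\[
\text{(a) }\ \phi_2(\beta)\le\phi_2(\alpha)\qquad\text{or}\qquad\text{(b) }\ \phi_3(\beta)\le\phi_1(\alpha)-\eta^2 .
\]
Note that $\phi_2(\alpha)$ is finite, and that it suffices to exhibit such a candidate. Leaves satisfy~(a), and choice nodes inherit the claim. At a pair node, $\alpha$ has light parts $\alpha_1,\alpha_2$. Let $\beta_1,\beta_2$ be given for them by induction.

Suppose one part, say $\beta_1$, satisfies~(b). Combine it with the $\phi_1$-minimizer $\beta_2'$ of the other child. The resulting candidate $\beta$ has
\[
\phi_3(\beta)\le\phi_3(\beta_1)+\phi_1(\beta_2')\le\phi_1(\alpha_1)-\eta^2+\phi_1(\alpha_2),
\]
which is~(b). Otherwise both parts satisfy~(a). Their combination $\beta$ then has $|\beta|\le2\eta$ and $\gamma(\beta)+\eta|\beta|\le\phi_2(\alpha)$. If $|\beta|\le\eta$, this is~(a). If $|\beta|>\eta$, then
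\[
\phi_3(\beta)=\gamma(\beta)\le\phi_2(\alpha)-\eta^2\le\phi_1(\alpha)-\eta^2,
\]
which is~(b). This proves the claim. Since $\phi_3\le\phi_2$ and $\frac2\eta\tau=\eta^2$, both (a) and (b) imply
\begin{equation}\label{eq:menu}
\phi_3(\beta)\le\gamma(\alpha)+\eta|\alpha| .
\end{equation}

Now fix $r$. If $\|x(\alpha)-r\|\ge1$, apply~\eqref{eq:menu} with $d=0$ and use $\ell\le1$. Otherwise $\|r\|\le2$. Let $d$ be $-2r+(3\eta+h)\one$ rounded up to multiples of $\eta$. Its entries lie in $[-4,5]$. For every $z\ge0$,
\[
\Ex\,\ell(\rho(z)-r)\le\|r\|^2+\langle d,z\rangle+\tfrac2\eta(|z|-2\eta)_+ .
\]
For $|z|\le3\eta$, this follows from~\eqref{eq:round} and $\|z\|^2\le3\eta|z|$. For $|z|>3\eta$, the right side is at least $(\frac2{3\eta}-4)|z|\ge2-12\eta\ge1$. Taking $z=x(\beta)$ and using~\eqref{eq:menu}, we get
\begin{align*}
c(\beta)+\Ex\,\ell(\rho(x(\beta))-r)&\le\|r\|^2+\gamma(\alpha)+\eta|\alpha|\\
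&\le c(\alpha)+\|r\|^2-2\langle r,x(\alpha)\rangle+(5\eta+h)|\alpha|\\
&\le c(\alpha)+\|x(\alpha)-r\|^2+6\eta|\alpha| .\qedhere
\end{align*}
\end{proof}

\paragraph{Plans} Let $\Gamma$ and $B$ be the sets of grid points in $[-1,1]^k$ and $[0,2]^k$. Each has $K=(2/h+1)^k$ elements. For each node $v$ and target $y\in\Gamma$ we define a \emph{plan} $P(v,y)$. This is a randomized procedure that returns a selection $\beta$ at $v$ and a nonnegative grid point $Z$, its \emph{report}. Its value is
\[
g_v(y)=\Ex\,[\,c(\beta)+\ell(Z-y)\,].
\]
For a grid point $y\le\one$ outside $\Gamma$, put $P(v,y)=P(v,-\one)$. Such a $y$ has a coordinate below $-1$. Hence $\ell(z-y)=1=\ell(z+\one)$ for all $z\ge0$, and $g_v(y)=g_v(-\one)$.

To \emph{take} a selection $\beta$ is to commit to it and then report $\rho(x(\beta))$, drawn with fresh randomness. Going bottom-up, let $P(v,y)$ be an option of least value among the following.
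\begin{itemize}
\item At a leaf, take the leaf.
\item At a choice node, run $P(a,y)$ for some child $a$.
\item At a pair node, name the children $a,b$ in either order. First take a member of $M_b$, or run $P(b,y')$ for some $y'\in\Gamma$. After seeing the report $Z'$, run $P(a,y-Z')$. Return the combined selection and the sum of the two reports.
\end{itemize}
For each plan we store the chosen option, the expected cost, and the distribution of the report, with all reports outside $B$ merged into one symbol $\bot$. This information suffices. A report outside $B$ has loss $1$ for every target in $\Gamma$, stays outside $B$ when more is added, and sends the second child to the target $-\one$. The value of an option takes $O(kK)$ operations to compute, and the distribution of the best option takes $O(kK^2)$. All plans are therefore found in $O(kK^3|C|)$ operations.\footnote{The stored numbers do not become exponentially long. Each probability is a sum of products of at most $k(|C|+1)$ rounding probabilities, so rational costs and loads lead to numbers of polynomial length.}

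\begin{lemma}\label{lem:value}
Let $\Delta(t)=6\eta t+4h\sqrt k\,(t/\tau-1)_+$. For every selection $\alpha$ at a node $v$ and every grid point $y\le\one$,
\[
g_v(y)\le c(\alpha)+\ell(x(\alpha)-y)+\Delta(|\alpha|).
\]
\end{lemma}

\begin{proof}
We use induction on $v$. We may assume $y\in\Gamma$, since otherwise replacing $y$ by $-\one$ changes neither side. At a leaf the claim follows from~\eqref{eq:round}, $\ell\le1$ and $h\le6\eta$. Choice nodes inherit it.

At a pair node, let $\alpha_a,\alpha_b$ be the parts of $\alpha$, named so that $|\alpha_b|\le|\alpha_a|$. Put $r=y-x(\alpha_a)$. Consider any option whose first step is at $b$ and returns $(\beta',Z')$. Its value is $\Ex[c(\beta')+g_a(y-Z')]$, so induction at $a$ gives
\begin{equation}\label{eq:pair}
g_v(y)\le\Ex\,[\,c(\beta')+\ell(Z'-r)\,]+c(\alpha_a)+\Delta(|\alpha_a|).
\end{equation}
Note that $x(\alpha_b)-r=x(\alpha)-y$.

If $\alpha_b$ is light, take the member of $M_b$ given by Lemma~\ref{lem:menu}. The expectation in~\eqref{eq:pair} is then at most $c(\alpha_b)+\ell(x(\alpha)-y)+6\eta|\alpha_b|$. The claim follows since $\Delta(|\alpha_a|)+6\eta|\alpha_b|\le\Delta(|\alpha|)$.

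Otherwise neither part is light. Round $r$ down to a grid point $y'\le\one$ and run $P(b,y')$. Exchanging $r$ and $y'$ changes a loss by at most $2h\sqrt k$. By induction at $b$, the expectation in~\eqref{eq:pair} is at most
\[
g_b(y')+2h\sqrt k\le c(\alpha_b)+\ell(x(\alpha)-y)+\Delta(|\alpha_b|)+4h\sqrt k .
\]
As $|\alpha_a|,|\alpha_b|>\tau$, we have $\Delta(|\alpha_a|)+\Delta(|\alpha_b|)+4h\sqrt k=\Delta(|\alpha|)$.
\end{proof}

\paragraph{Removing the Randomness} A plan is judged by its report, and it adapts to earlier roundings. We must show that this does not let it hide a poor true load. We do so while derandomizing the plan by conditional expectations with a pessimistic estimator (Raghavan 1988).

\begin{lemma}\label{lem:extract}
Given the plans and $y\in\Gamma$, one can deterministically find in $O(kK^2|C|)$ operations a root selection $\beta$ with
\[
c(\beta)+\tfrac12\,\ell(x(\beta)-y)\le g_{\mathrm{root}}(y)+5kh .
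\]
\end{lemma}

\begin{proof}
A run of $P(\mathrm{root},y)$ takes a sequence of selections that partition the leaves of its output. Each is determined by the earlier reports. Let $\bar x$ and $\bar z$ be the total load and the total report so far. Put
\[
\Psi=\|\bar x-\bar z\|^2+h(5k-|\bar z|)\quad\text{if }\bar z\in B,\qquad\Psi=0\quad\text{otherwise}.
\]
Then $\Psi\ge0$, and initially $\Psi=5kh$.

Taking a selection of load $z$ does not increase $\Psi$ in expectation. If $\bar z\notin B$ or some $z_i>3$, the new value is $0$. Otherwise the new total report is at most $5\cdot\one$. Whether or not it lies in $B$, the new value is then at most
\[
\|\bar x+z-\bar z-\rho(z)\|^2+h\bigl(5k-|\bar z|-|\rho(z)|\bigr).
\]
By~\eqref{eq:round} and $\Ex|\rho(z)|=|z|$, this has expectation at most $\Psi$.

Let $V$ be the conditional expectation of the final cost plus the final loss, given the run so far. Initially $V=g_{\mathrm{root}}(y)$. Each rounding has at most $2^k$ outcomes, and one of them does not increase $V+\Psi$. Always choose an outcome that minimizes $V+\Psi$. The run ends with
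\[
c(\beta)+\ell(\bar z-y)+\Psi\le g_{\mathrm{root}}(y)+5kh .
\]
If $\bar z\in B$, then $\ell(x(\beta)-y)\le2\ell(\bar z-y)+2\Psi$. If not, then $\ell(\bar z-y)=1\ge\ell(x(\beta)-y)$. Both cases give the stated inequality.

To compute $V$, pass to each call a table $W$ on $B\cup\{\bot\}$. The entry $W(z)$ is the expected cost incurred after the call plus the expected final loss, if the call reports $z$. At the root, $W(z)=\ell(z-y)$ and $W(\bot)=1$. A choice node passes on its table. A pair node with target $y''$ and table $W$ gives its first step the table
\[
z'\mapsto\Ex\,[\,c(\beta_a)+W(z'+Z_a)\,],\qquad(\beta_a,Z_a)\sim P(a,y''-z'),
\]
where sums outside $B$ are read as $\bot$, and $y''-\bot$ as $-\one$. Once $z'$ is known, the second step receives $z\mapsto W(z'+z)$. When a taken selection reports $z$, the value of $V$ is the cost so far plus $W(z)$. Each table costs $O(kK^2)$ operations, and a run visits each node at most once.
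\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
List the selections given by Lemma~\ref{lem:extract} for all $y\in\Gamma$. Given $\alpha$, round $x(\alpha)$ down to $y\in\Gamma$, so that $\ell(x(\alpha)-y)\le kh^2$. We have $\Delta(1)\le6\eta+4h\sqrt k/\tau\le14\eta$. By Lemmas~\ref{lem:value} and~\ref{lem:extract}, the selection $\beta$ listed for $y$ satisfies
\begin{align*}
c(\beta)+\tfrac14\ell(x(\beta)-x(\alpha))&\le c(\beta)+\tfrac12\ell(x(\beta)-y)+\tfrac12kh^2\\
&\le c(\alpha)+14\eta+5kh+\tfrac32kh^2 .
\end{align*}
The last two terms add up to at most $7\eta^4\le\eta$.
\end{proof}

\section{Circuits for Multi-Score Reverse-MAP}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\pr_0,\dots,\pr_k$ be computed by jointly $\U$-deterministic parametrizations of a decomposable and smooth $\AC$, and let $0<\eps\le1$. Given the scores and the numbers $p,\Lambda$ of Definition~\ref{def:problem}, a deterministic algorithm uses
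\[
|\AC|\cdot\Bigl(\frac{2k\ln(1/p)}{\eps}\Bigr)^{O(k)}
\]
operations to compute a list of $(2k\ln(1/p)/\eps)^{O(k)}$ admissible units with their scores. For every $F$ that satisfies~\eqref{eq:lip}, the list contains a unit $\hat\uu$ with
\[
J(\hat\uu)\ge\max_\uu J(\uu)-\Lambda\eps .
\]
\end{theorem}

\begin{proof}
Build the selection circuit of Proposition~\ref{prop:division}. If $\Lambda=0$, then $F$ is constant, and a max-product pass over the numbers $r_0(f)$ finds an exact optimum. So assume $\Lambda>0$, and put
\[
T=\ln(1/p),\qquad A=2kT,\qquad\kappa=2\Lambda A^2/\eps,\qquad\eta=1/\lceil60A^2/\eps^2\rceil .
\]
For $1\le i\le k$, let $t_i(f)=\min\{1,-\ln r_i(f)/T\}$, with $t_i(f)=1$ if $r_i(f)=0$. Let $\sigma_i(\uu)=\min\{1,\sum_{f\in\alpha_\uu}t_i(f)\}$. Then
\[
\ln(s_i(\uu)\vee p)=-T\sigma_i(\uu).
\]

A score far below the floor would give a large load, so we allow such loads to be understated. For each $I\subseteq\{1,\dots,k\}$, form a circuit $C_I$ by replacing every leaf $f$ with a choice among $2^{|I|}$ copies. All copies have cost $-\ln r_0(f)/\kappa$. Their loads are obtained from $t(f)/(2k)$ by setting any subset of the coordinates in $I$ to zero. Apply Proposition~\ref{prop:core} to every $C_I$, and list the units specified by all the resulting selections. Since $k/\eta=O(k^3T^2/\eps^2)$, the time and the list size are as stated.

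Fix $F$, let $\uu^*$ maximize $J$, and take $I=\{i:\sigma_i(\uu^*)=1\}$. For each $i\in I$, retain coordinate $i$ only on a minimal set of leaves of $\alpha_{\uu^*}$ whose values $t_i(f)$ sum to at least $1$. That sum is at most $2$. This defines a root selection $\alpha$ of $C_I$ with $|\alpha|\le1$. Let $\beta$ be given for $\alpha$ by Proposition~\ref{prop:core}, let $\hat\uu$ be its unit, and put $\ell_0=\ell(x(\beta)-x(\alpha))$. Multiplying the guarantee by $\kappa$ and using $15\kappa\eta\le\Lambda\eps/2$ gives
\begin{equation}\label{eq:gain}
\ln s_0(\hat\uu)\ge\ln s_0(\uu^*)+\kappa\ell_0/4-\Lambda\eps/2 .
\end{equation}

For $i\notin I$ we have $\sigma_i(\hat\uu)=\min\{1,2kx_i(\beta)\}$. For $i\in I$ we have $\min\{1,2kx_i(\beta)\}\le\sigma_i(\hat\uu)\le1=\sigma_i(\uu^*)$. In both cases $\sigma_i(\uu^*)=\min\{1,2kx_i(\alpha)\}$. Hence
\[
|\sigma_i(\hat\uu)-\sigma_i(\uu^*)|\le\min\{1,\,2k|x_i(\beta)-x_i(\alpha)|\}\le2k\sqrt{\ell_0}.
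\]
By~\eqref{eq:lip}, moving from $\uu^*$ to $\hat\uu$ lowers $F$ by at most
\[
\Lambda A\sqrt{\ell_0}\le\frac{\Lambda\eps}2+\frac{\Lambda A^2\ell_0}{2\eps}=\frac{\Lambda\eps}2+\frac{\kappa\ell_0}4 .
\]
Together with~\eqref{eq:gain}, this proves the theorem.
\end{proof}

\paragraph{Unit Selection} With a trivial $s_0$, a single list represents every attainable vector of scores.

\begin{corollary}\label{cor:net}
Under the circuit assumptions of Theorem~\ref{thm:main}, and with $s_0$ trivial, one can list $(2k/\eps)^{O(k)}$ units in $|\AC|\cdot(2k/\eps)^{O(k)}$ operations so that every admissible $\uu$ has a listed $\hat\uu$ with $|s_i(\hat\uu)-s_i(\uu)|\le\eps$ for $i=1,\dots,k$.
\end{corollary}

\begin{proof}
Apply the theorem with $\Lambda=1$, floor $p=\eps/3$ and accuracy $\eps/3$. Given $\uu$, use $F(a)=-\max_i|a_i-(s_i(\uu)\vee p)|$. The floored scores of $\hat\uu$ are within $\eps/3$ of those of $\uu$, and flooring moves each score by at most $\eps/3$.
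\end{proof}

The best listed unit thus maximizes~\eqref{eq:objective} up to $\eps\sum_i|w_i|$, for weights of any sign. The weights may be chosen after the list is built. The same list serves nonlinear objectives, such as the least benefit over several scenarios. It also handles upper and lower bounds on individual scores, which are met up to $\eps$.

\paragraph{R-MAP on Mixtures} Joining $m$ parametrized copies of an AC under a $+$-node destroys $\U$-determinism. Such a mixture arises when a hidden variable, independent of the unit variables, affects parameters throughout a model. R-MAP can still be approximated on it.

\begin{corollary}\label{cor:mixture}
Let $\pr=\sum_{j=1}^mw_j\pr_j$ be a mixture whose components have the same marginal on $\U$ and are computed by jointly $\U$-deterministic parametrizations of a decomposable and smooth $\AC$. Let $0<\eps\le1$ and $0<p\le1/e$, and suppose some R-MAP solution $\uu^*$ has $\pr(\e_1,\e_2\mid\uu^*)\ge p$. Then $|\AC|\cdot(2m\ln(1/p)/\eps)^{O(m)}$ operations suffice to find $\hat\uu$ with
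\[
\pr(\e_1\mid\hat\uu,\e_2)\ge(1-\eps)\,\pr(\e_1\mid\uu^*,\e_2).
\]
\end{corollary}

\begin{proof}
Use a trivial $s_0$ and the $2m$ scores $\pr_j(\e_1,\e_2\mid\uu)$ and $\pr_j(\e_2\mid\uu)$. Let $N$ and $D$ be the $w$-weighted sums of these two groups, so that $\pr(\e_1\mid\uu,\e_2)=N/D$. Its maximum $R$ is at least $p$.

Put $\delta=\eps/4$, and let $\tilde N,\tilde D$ be the same sums with scores floored at $p'=\delta p^2/2$. Then $N\le\tilde N\le N+p'$ and $D\le\tilde D\le D+p'$. The function $F=\ln\tilde N-\ln(\tilde D\vee p)$ satisfies~\eqref{eq:lip} with $\Lambda=2$. At $\uu^*$ we have $D\ge p$, so $F\ge\ln R-\delta$. Theorem~\ref{thm:main}, with floor $p'$ and accuracy $\delta/2$, gives a unit at which
\[
\tilde N/(\tilde D\vee p)\ge e^{-2\delta}R .
\]
At this unit $\tilde N\ge p^2/2$, so $D\ge N\ge(1-\delta)\tilde N>0$. Hence $N/D\ge(1-\delta)e^{-2\delta}R\ge(1-\eps)R$.
\end{proof}

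\section{Lower Bounds}

We first show that the corollaries cannot be obtained by compiling a single score. Let $U_1,\dots,U_n$ be independent uniform bits, $n\ge3$. Give $U_j$ a child $Y_j$ that is true with probability $\pi_j^{-u_j}$, where $\pi_j$ is the $j$th prime. This model has a $\U$-deterministic AC of size $O(n)$. The function
\[
L_n(\uu)=\tfrac12+\tfrac12\prod_j\pi_j^{-u_j}
\]
is the average of two of its scores. It is also a single score of a mixture as in Corollary~\ref{cor:mixture}, whose second component makes every $Y_j$ true.

\begin{proposition}
Every decomposable, smooth and $\U$-deterministic AC that has $L_n$ as a score has size $\Omega(2^{n/3})$.
\end{proposition}

\begin{proof}
We use the standard balanced-rectangle argument. Apply Proposition~\ref{prop:division} with $s_0=L_n$. By construction, all selections at a node assign the same unit variables. Descend a root selection, choosing at each pair node the child with more unit variables. This reaches a node $v$ with between $n/3$ and $2n/3$ of them.

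The part of a selection below $v$ can be exchanged freely. So the units whose selections contain $v$ form a product set $S\times S'$, on which $L_n$ is a matrix of rank one. Its entries are $(1+ab)/2$, where $a$ and $b$ are the products of $\pi_j^{-u_j}$ on the two sides. Its $2\times2$ minors are $(a-a')(b-b')/4$. By unique factorization, these all vanish only if $|S|=1$ or $|S'|=1$. Each such node therefore accounts for at most $2^{2n/3}$ of the $2^n$ units.
\end{proof}

We next show that both the approximation and the exponent $O(k)$ are needed. We use the following consequence of the Exponential Time Hypothesis (ETH): for some $\xi>0$, 3-SAT formulas with $M$ variables and clauses in total cannot be decided in time $O(2^{\xi M})$ (Impagliazzo, Paturi and Zane 2001).

\begin{proposition}
Consider maximizing $\sum_{i=1}^kw_is_i(\uu)$, with $\sum_i|w_i|\le1$, on one decomposable, smooth and $\U$-deterministic AC. The exact problem is NP-hard for $k=2$. Under ETH, for no function $\psi$ can additive error $\eps$ be achieved in time $\psi(k)\,(1/\eps)^{o(k)}$ times a fixed polynomial in the input length.
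\end{proposition}

\begin{proof}
Turn a 3-SAT formula into an instance of exact cover in the usual way. The elements are the variables, the clauses and the literal occurrences. There are three kinds of sets: a variable with the occurrences falsified by one of its values, a clause with one of its occurrences, and a single occurrence. An exact cover exists iff the formula is satisfiable. The number $M$ of elements is linear in the size of the formula, and each lies in at most three sets.

Split the elements into $g$ groups of size at most $\lceil M/g\rceil$, and let $Q=4^{\lceil M/g\rceil}$. Let $a_{ji}$ be the base-$4$ number whose digits indicate the elements of group $i$ in set $j$. Let $t_i$ have digit $1$ for every element of group $i$. A bit vector $\uu$ chooses sets and gives sums $S_i=\sum_ja_{ji}u_j<Q$, with no carries. It is an exact cover iff $S_i=t_i$ for all $i$.

Put $\theta=1/(4gQ^2)$. Make each $U_j$ a uniform root. For each $i$, give it two conditionally independent children, each true with probability $1-\theta a_{ji}u_j$. A product of one decision on each $U_j$ is a polynomial-size AC for this model with the required properties. Both $q_i=\prod_j(1-\theta a_{ji}u_j)$ and $q_i^2$ are scores, and
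\[
|q_i-(1-\theta S_i)|\le\theta^2Q^2=\theta/(4g).
\]
Let $z_i=1-\theta t_i$. Then $\sum_i(q_i-z_i)^2$ is at most $\theta^2/16$ at an exact cover and at least $9\theta^2/16$ elsewhere. Consider the objective
\[
\frac1{3g}\sum_i(2z_iq_i-q_i^2)=\frac1{3g}\sum_i\bigl(z_i^2-(q_i-z_i)^2\bigr),
\]
which has $k=2g$ scores and total absolute weight at most $1$. Maximizing it within $\eps=\theta^2/(7g)$ finds an exact cover whenever one exists.

Taking $g=1$ proves NP-hardness. In general $1/\eps=112g^3\cdot256^{\lceil M/g\rceil}$. For any $\xi>0$, a large enough constant $g$ would turn the assumed running time into $O(2^{\xi M})$, contradicting ETH.
\end{proof}

\section{Conclusion}

The circuit properties that allow one score to be maximized in linear time also allow any fixed number of scores to be traded off in linear time, to any fixed accuracy. Unit selection can therefore be approximated without compiling an objective model, and R-MAP can be approximated on mixtures that are exponentially more succinct than $\U$-deterministic circuits. The guarantee is approximate once $\Lambda>0$, which is unavoidable in polynomial time unless $\mathrm P=\mathrm{NP}$. Our contribution is theoretical. The constant in the exponent $O(k)$ is large, and it would have to be reduced before the algorithm could be practical.

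\section*{References}
\begin{description}\small
\item Ajtai, M.; Braverman, V.; Jayram, T.~S.; Silwal, S.; Sun, A.; Woodruff, D.~P.; and Zhou, S. 2022. The white-box adversarial data stream model. In \emph{PODS}.
\item Ashvinkumar, V. 2026. A deterministic near-linear time approximation algorithm for restricted shortest paths in directed graphs. arXiv:2610.18337.
\item Ashvinkumar, V.; Bernstein, A.; and Karczmarz, A. 2025. Faster approximation algorithms for restricted shortest paths in directed graphs. In \emph{SODA}. arXiv:2410.17179.
\item Chan, H., and Darwiche, A. 2006. On the robustness of most probable explanations. In \emph{UAI}.
\item Choi, A., and Darwiche, A. 2017. On relaxing determinism in arithmetic circuits. In \emph{ICML}.
\item Darwiche, A. 2003. A differential approach to inference in Bayesian networks. \emph{Journal of the ACM} 50(3).
\item de Campos, C.~P. 2011. New complexity results for MAP in Bayesian networks. In \emph{IJCAI}.
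\item Fu, H.; Li, J.; and Xu, P. 2018. A PTAS for a class of stochastic dynamic programs. In \emph{ICALP}. arXiv:1805.07742.
\item Huang, H., and Darwiche, A. 2023. An algorithm and complexity results for causal unit selection. In \emph{CLeaR}. arXiv:2302.14412.
\item Huang, H., and Darwiche, A. 2024. Causal unit selection using tractable arithmetic circuits. arXiv:2404.06681.
\item Huang, H., and Darwiche, A. 2026. On identifying optimal units with partially specified causal models. arXiv:2612.10612.
\item Ibarra, O.~H., and Kim, C.~E. 1975. Fast approximation algorithms for the knapsack and sum of subset problems. \emph{Journal of the ACM} 22(4).
\item Impagliazzo, R.; Paturi, R.; and Zane, F. 2001. Which problems have strongly exponential complexity? \emph{Journal of Computer and System Sciences} 63(4).
\item Kushner, H.~J., and Dupuis, P. 2001. \emph{Numerical Methods for Stochastic Control Problems in Continuous Time}. Springer, second edition.
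\item Li, A., and Pearl, J. 2019. Unit selection based on counterfactual logic. In \emph{IJCAI}.
\item Mittal, S., and Schulz, A.~S. 2013. A general framework for designing approximation schemes for combinatorial optimization problems with many objectives combined into one. \emph{Operations Research} 61(2).
\item Morris, R. 1978. Counting large numbers of events in small registers. \emph{Communications of the ACM} 21(10).
\item Papadimitriou, C.~H., and Yannakakis, M. 2000. On the approximability of trade-offs and optimal access of web sources. In \emph{FOCS}.
\item Pearl, J. 2000. \emph{Causality}. Cambridge University Press.
\item Raghavan, P. 1988. Probabilistic construction of deterministic algorithms: Approximating packing integer programs. \emph{Journal of Computer and System Sciences} 37(2).
\item Wang, B.; Mau\'a, D.~D.; Van den Broeck, G.; and Choi, Y. 2024. A compositional atlas for algebraic circuits. In \emph{NeurIPS}. arXiv:2412.05481.
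\end{description}
\end{document}
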